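# Identifiability of Countable Generalized Gamma Mixture Models with Bounded Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite mixtures of the generalized Gamma distribution (GΓD) are known to be identifiable. In this paper identifiability is extended to mixtures with countably many components, provided that the power ν, the shape κ and the product ν log σ are bounded, where σ is the scale. All three parameters may vary, the powers may have both signs, the components may be dense in an open set, and the weights are arbitrary. The proof rests on a separation theorem, which holds for general mixing measures under the same bounds. On a compact parameter box with a nondegenerate scale interval, we further show that all discrete mixing measures are determined among arbitrary ones if and only if the shape interval has length less than one. In that case we describe the entire null space of the mixing operator. Finally, counterexamples show that neither discreteness nor the bound involving the scale can be dropped, and that no tail condition can replace the bound on the shape.

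**Index Terms**

Countable mixture model, entire function, generalized Gamma distribution, identifiability, Mellin transform, mixing measure.

## I. INTRODUCTION

The generalized Gamma distribution (GΓD) of Stacy [1] contains the Gamma, Weibull, Nakagami and Rayleigh laws, and is widely used for positive data. Li, Krylov, Fan, Zerubia and Emery [2] built on it a generalized Gamma mixture model (GΓMM) for high-resolution synthetic aperture radar images, whose components are read as classes of land cover. Such a reading requires that the density determine the components. Theorem 1 of [2] states this for finite mixtures. Nonparametric methods, such as those based on the Dirichlet process [3], use infinitely many components, whose parameters are typically dense in a region. It is natural to ask whether the components are still determined.

Earlier work on identifiability falls into three groups. The first treats finite mixtures. It includes Teicher's theorem for the Gamma family [4], the linear independence criterion of [5], the ordering criterion of [6] applied in [2], and the quantitative results of [7]. The second treats arbitrary mixing over one parameter, such as the scale [8]; see [9] for a survey. The third treats infinite mixing over several parameters. Le, Bariletto, Rinaldo and Ho [10] showed that differential and shift identities of the kernel destroy identifiability of continuous mixtures, with the Gamma kernel among their examples. For the Gaussian location-scale kernel, Nguyen and Nguyen [11] characterized the compactly supported measures with zero mixture through the heat equation. They also proved identifiability on compact sets whose set of scales has empty interior, and hence on compact countable sets. For multivariate logistic laws with compactly supported mixing and finitely many scales, a criterion involving integer differences of shapes is given in [12].

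These results do not settle the question for the GΓMM. An ordering argument removes a dominant component, which an infinite mixture need not have. The gap argument of [11] needs gaps in the closed set of parameter values, and a dense set of components leaves none. Moreover, continuous GΓD mixtures are non-identifiable on every open set of parameters. A proof must therefore distinguish discrete from continuous mixing measures with the same support.

We prove that countable GΓMMs are identifiable whenever $\nu$, $\kappa$ and $\nu\log\sigma$ are bounded (Theorem 1). A finite mixture always satisfies these bounds, so this contains Theorem 1 of [2]. It also covers negative powers, for which the moments of large positive order used in the proof in [2] are infinite. To our knowledge, no earlier result gives identifiability of infinite GΓMMs in which all three parameters vary. As in [11], we follow the partial mixture below a moving parameter level and compare growth with decay. Here the decay is propagated along strips of the complex plane, which needs no gaps. It turns one Mellin transform identity into infinitely many, and together these isolate the atoms.

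Section II defines the model and states the main result, together with the separation theorem that implies it. Section III proves the separation theorem. Section IV treats arbitrary mixing measures on a box. Section V gives counterexamples that delimit the hypotheses, and Section VI concludes.

## II. MODEL FORMULATION

### A. Generalized Gamma Distribution

For $\theta=(\nu,\kappa,\sigma)$ in $\Theta=(\mathbb R\setminus\{0\})\times(0,\infty)^2$, the GΓD has density

$$p(x|\theta)=\frac{|\nu|}{\sigma\Gamma(\kappa)}\Big(\frac x\sigma\Big)^{\kappa\nu-1}\exp\Big\{-\Big(\frac x\sigma\Big)^\nu\Big\},\qquad x>0. \tag{1}$$

Its Mellin transform is

$$\int_0^\infty x^s\,p(x|\theta)\,dx=\sigma^s\,\frac{\Gamma(\kappa+s/\nu)}{\Gamma(\kappa)},\qquad \operatorname{Re}s=0. \tag{2}$$

The density of $t=\log x$ is the entire function

$$q(t|\theta)=\frac{|\nu|}{\Gamma(\kappa)}\exp\{\kappa w-e^w\},\qquad w=\nu(t-\log\sigma). \tag{3}$$

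For complex $t$, its modulus is

$$|q(t|\theta)|=\frac{|\nu|\,r^\kappa}{\Gamma(\kappa)}\exp\{-r\cos(\nu\operatorname{Im}t)\},\qquad r=\sigma^{-\nu}e^{\nu\operatorname{Re}t}. \tag{4}$$

When $\nu$ is fixed, we also use the rate $b=\sigma^{-\nu}$ and write $g(x|\kappa,b)$ for (1). For $b\le b'$, the identity $e^{-by}=e^{-b'y}+\int_b^{b'}ye^{-\beta y}d\beta$ with $y=x^\nu$ gives

$$g(x|\kappa,b)=\Big(\frac b{b'}\Big)^{\kappa}g(x|\kappa,b')+\int_b^{b'}\frac{\kappa b^\kappa}{\beta^{\kappa+1}}\,g(x|\kappa+1,\beta)\,d\beta. \tag{5}$$

This is the integrated form of the shift identity for Gamma densities used in [7] and [10].

### B. Countable Generalized Gamma Mixture Model

For $B\ge1$, let

$$\Theta_B=\{\theta\in\Theta:\ |\nu|\le B,\ \kappa\le B,\ |\nu\log\sigma|\le B\}. \tag{6}$$

Every compact subset of $\Theta$ lies in some $\Theta_B$. So does every set on which $(\nu,\kappa,\log\sigma)$ is bounded, even if $\nu$ or $\kappa$ approaches zero on it. A countable GΓMM is a density

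$$H(x)=\sum_{m=1}^M\pi_m\,p(x|\theta_m),\qquad \pi_m>0,\quad\sum_{m=1}^M\pi_m=1, \tag{7}$$

where $M\in\{1,2,\dots,\infty\}$ and the $\theta_m$ are distinct.

**Theorem 1:** Let $H_i=\sum_{m=1}^{M_i}\pi_{im}\,p(\cdot|\theta_{im})$, $i=1,2$, be countable GΓMMs whose parameters all lie in some $\Theta_B$. Suppose that $H_1=H_2$ on a set with an accumulation point in $(0,\infty)$. Then $M_1=M_2$, and the pairs $(\pi_{1m},\theta_{1m})$ are a permutation of the pairs $(\pi_{2m},\theta_{2m})$.

We deduce this from a statement about general measures. A finite signed Borel measure $\mu$ on $\Theta$ is called *admissible* if it is concentrated on some $\Theta_B$. Its total variation norm is $\|\mu\|$. Put

$$p_\mu(x)=\int p(x|\theta)\,d\mu(\theta),\qquad F_\mu(t)=\int q(t|\theta)\,d\mu(\theta),$$

and call $\mu$ *null* if $p_\mu\equiv0$. By (4) and $1/\Gamma(\kappa)\le2$, the function $q$ is bounded on compact sets of $t$, uniformly on $\Theta_B$. Hence $F_\mu$ is entire for every admissible $\mu$.

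A *ladder* is a set

$$\Lambda(\nu_0,\kappa_0)=\{\theta\in\Theta:\ \nu=\nu_0,\ \kappa-\kappa_0\in\mathbb Z\}.$$

Its *rungs* are the half-lines obtained by fixing $\kappa$ and letting $\sigma$ vary. Identity (5) is a cancellation inside one ladder. The next theorem says that the contribution of a ladder cannot be cancelled from outside it.

**Theorem 2 (Separation):** Let $\mu$ be an admissible null measure and let $\Lambda$ be a ladder. Then the restriction $\mu|_\Lambda$ is null. If $\mu|_\Lambda\ne0$, then $\mu$ has nonzero restriction to at least two rungs of $\Lambda$, and on the highest of these rungs it is absolutely continuous with respect to $d\sigma$.

*Proof of Theorem 1:* Let $\mu=\sum_m\pi_{1m}\delta_{\theta_{1m}}-\sum_m\pi_{2m}\delta_{\theta_{2m}}$. The zeros of the entire function $F_\mu$ have a finite accumulation point, so $\mu$ is null. If $\mu\neq0$, it has an atom, and its restriction to the ladder through that atom is nonzero. By Theorem 2, its restriction to some rung is nonzero and absolutely continuous. This is impossible for a discrete measure. ■

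## III. SEPARATION OF THE LADDERS

### A. Reduction to Positive Powers

**Lemma 1:** If $\mu$ is admissible and null, so are its restrictions $\mu_>$ and $\mu_<$ to $\{\nu>0\}$ and $\{\nu<0\}$.

*Proof:* In (4) we have $r\le e^B$ whenever $\nu\operatorname{Re}t\le0$. Thus $F_{\mu_>}$ is bounded on $\operatorname{Re}t\le0$, and $F_{\mu_<}$ is bounded on $\operatorname{Re}t\ge0$. Since $F_{\mu_>}=-F_{\mu_<}$, both are constant by Liouville's theorem. They are integrable on $\mathbb R$, so both vanish. ■

We have $q(-t|\nu,\kappa,\sigma)=q(t|-\nu,\kappa,1/\sigma)$. This reflection preserves $\Theta_B$, maps ladders to ladders, and preserves absolute continuity on rungs. For the rest of this section we may therefore assume that $\mu$ is null and concentrated on $\Theta_B^+=\Theta_B\cap\{\nu>0\}$.

### B. Decay of the Partial Mixtures

Fix $l\in\mathbb Z$ and put $Y=\{2\pi l,\,2\pi(l+1)\}$. Choose $\rho\in(0,1)$ with

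$$(1/\rho-1)(2\pi|l|+2\pi+1)\le1/10 .$$

For $\alpha\in[\rho,1/\rho]$ and real $v$ with $\operatorname{dist}(v,Y)\le1$, we then have

$$|\alpha v-v|\le1/10,\qquad\cos(\alpha v)\ge\cos(1.1)>2/5. \tag{8}$$

Set $\nu_j=B\rho^j$ for $j\ge0$, and define the rescaled partial mixtures

$$\Psi_j(\zeta)=\int_{\{\nu\le\nu_j\}}q(\zeta/\nu_j\,|\,\theta)\,d\mu(\theta). \tag{9}$$

These functions are entire, and $\Psi_0\equiv0$ because $\mu$ is null.

On $\Theta_B^+$ we have $\nu r^\kappa/\Gamma(\kappa)\le2B\max(1,r)^B\le Ce^{r/5}$, where $C$ depends only on $B$. Write $\zeta=u+iv$, $\alpha=\nu/\nu_j$ and $c=e^{-B}/5$. Since $e^{-B}\le\sigma^{-\nu}\le e^B$, formula (4) yields

$$|q(\zeta/\nu_j|\theta)|\le C\exp\{2e^Be^{\alpha u}\}\quad\text{for all }\zeta, \tag{10}$$

$$|q(\zeta/\nu_j|\theta)|\le C\exp\{-c\,e^{\alpha u}\}\quad\text{if }\cos(\alpha v)\ge2/5. \tag{11}$$

The terms of (9) with $\cos(\alpha v)<0$ grow doubly exponentially in $u$. The next lemma shows that the integral nevertheless decays when $v$ is near $Y$.

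**Lemma 2:** There is $R>0$ such that, for every $j\ge0$,

$$|\Psi_j(u+iv)|\le\exp\{-c\,e^u/4\}\qquad\text{if }u\ge R,\ \operatorname{dist}(v,Y)\le1/2. \tag{12}$$

*Proof:* Put $C_1=1+C\|\mu\|$. Since $\rho<1$ and $e^{-1/4}/2>1/4$, we can choose $R$ so large that

$$R-1\ge\rho R,\qquad e^{u/\rho}\ge4e^u\quad\text{for }u\ge R-1, \tag{13}$$

$$\log C_1-\frac c2\,e^{u-1/4}+e^Be^{\rho(u+1)}\le-\frac c4\,e^u\quad\text{for }u\ge R. \tag{14}$$

This choice does not depend on $j$. Bound (12) holds for $j=0$. Assume it for $j$, and write $\alpha=\nu/\nu_{j+1}$.

We first bound the growth of $\Psi_{j+1}$ on a wide strip. Split its defining integral into the parts $\alpha\le\rho$ and $\rho<\alpha\le1$. Apply (10) to the first part, and (8) and (11) to the second. This gives

$$|\Psi_{j+1}(u+iv)|\le C_1\exp\{2e^Be^{\rho u}\}\qquad\text{if }u\ge0,\ \operatorname{dist}(v,Y)\le1. \tag{15}$$

Next we prove decay on a narrow strip. By (9),

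$$\Psi_{j+1}(\zeta)=\Psi_j(\zeta/\rho)-\int_{\{1<\alpha\le1/\rho\}}q(\zeta/\nu_{j+1}|\theta)\,d\mu(\theta).$$

Let $u\ge R-1$ and $\operatorname{dist}(v,Y)\le1/4$. By (8) and (13), the induction hypothesis applies at $\zeta/\rho$, and it bounds the first term by $\exp\{-ce^u\}$. By (8) and (11), the second term has modulus at most $C\|\mu\|\exp\{-ce^u\}$. Therefore

$$|\Psi_{j+1}(u+iv)|\le C_1\exp\{-c\,e^u\}\qquad\text{if }u\ge R-1,\ \operatorname{dist}(v,Y)\le1/4. \tag{16}$$

Finally, fix $u\ge R$ and $y\in Y$. Let $S(h)$ be the maximum of $|\Psi_{j+1}|$ on the closed disc with center $u+iy$ and radius $h$. Hadamard's three-circles theorem gives $S(1/2)^2\le S(1/4)\,S(1)$. By (15) and (16),

$$S(1/2)\le C_1\exp\Big\{-\frac c2\,e^{u-1/4}+e^Be^{\rho(u+1)}\Big\},$$

which is at most $\exp\{-ce^u/4\}$ by (14). The disc of radius $1/2$ contains every point $u+iv$ with $|v-y|\le1/2$. Hence (12) holds for $j+1$. ■

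### C. A Family of Mellin-Type Identities

For $\lambda>0$ and $l\in\mathbb Z$, define

$$J_l(\lambda|\theta)=\frac{\sigma^{-\lambda}\,e^{i\pi(2l+1)z}}{\Gamma(\kappa)\,\Gamma(1-z)},\qquad z=\kappa-\frac\lambda\nu. \tag{17}$$

With $X=\lambda/\nu>0$, we have $|J_l|\le2e^{BX}/|\Gamma(1-\kappa+X)|$ on $\Theta_B^+$. The function $1/\Gamma$ is entire, and $\Gamma(X)$ grows faster than any exponential as $X\to+\infty$. So $J_l$ is bounded on $\Theta_B^+$.

**Lemma 3:** For all $l\in\mathbb Z$ and $\lambda>0$, we have $\int J_l(\lambda|\theta)\,d\mu(\theta)=0$.

*Proof:* Fix $l$ and take $\rho$, $\nu_j$ and $R$ as above. Let $\mathcal C$ be the contour that runs horizontally from $+\infty+2\pi il$ to $R+2\pi il$, vertically to $R+2\pi i(l+1)$, and horizontally to $+\infty+2\pi i(l+1)$. Hankel's formula takes the form

$$\int_{\mathcal C}\exp\{zw-e^w\}\,dw=e^{2\pi ilz}(e^{2\pi iz}-1)\Gamma(z)=\frac{2\pi i\,e^{i\pi(2l+1)z}}{\Gamma(1-z)}. \tag{18}$$

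Indeed, for $\operatorname{Re}z>0$ the first equality follows by moving the vertical segment to $-\infty$, and the second is the reflection formula. The two outer expressions are entire in $z$, so they agree everywhere.

Let $\nu_{j+1}<\nu\le\nu_j$. As $t$ traverses $\mathcal C/\nu_{j+1}$, the variable $w=\nu(t-\log\sigma)$ traverses a contour of the same shape as $\mathcal C$. By (8), the heights of its rays differ from those of $\mathcal C$ by at most $1/10$. The integrand of (18) decays doubly exponentially between corresponding rays, so Cauchy's theorem gives

$$\int_{\mathcal C/\nu_{j+1}}e^{-\lambda t}q(t|\theta)\,dt=2\pi i\,J_l(\lambda|\theta). \tag{19}$$

Now put

$$A_j=\int_{\mathcal C/\nu_j}e^{-\lambda t}\,\Psi_j(\nu_jt)\,dt. \tag{20}$$

The contour in (20) may be replaced by $\mathcal C/\nu_{j+1}$. In the variable $\zeta=\nu_jt$ this replaces $\mathcal C$ by $\mathcal C/\rho$, and $\Psi_j$ decays doubly exponentially between corresponding rays by (8) and Lemma 2. Thus $A_j$ and $A_{j+1}$ can be computed on the same contour. Fubini's theorem applies there by (8), (10) and (11), and (19) gives

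$$A_j-A_{j+1}=2\pi i\int_{\{\nu_{j+1}<\nu\le\nu_j\}}J_l(\lambda|\theta)\,d\mu(\theta).$$

Since $A_0=0$, summation yields

$$2\pi i\int_{\{\nu>\nu_n\}}J_l(\lambda|\theta)\,d\mu(\theta)=-A_n. \tag{21}$$

On $\mathcal C$ we have $\operatorname{Re}\zeta\ge R$, so

$$|A_n|\le\nu_n^{-1}e^{-\lambda R/\nu_n}\int_{\mathcal C}|\Psi_n(\zeta)|\,|d\zeta|.$$

The last integral is bounded independently of $n$, by (12) on the rays and by (10) on the vertical segment. Hence $A_n\to0$. Dominated convergence in (21) completes the proof. ■

### D. Proof of Theorem 2

Fix $\Lambda=\Lambda(\nu_0,\kappa_0)$ with $\nu_0>0$. We may assume that $\mu|_\Lambda\neq0$. Only finitely many rungs meet $\Theta_B$. Relabel $\kappa_0$ so that the lowest and highest rungs with nonzero restriction have shapes $\kappa_0$ and $\kappa_0+N$.

For $\lambda>0$, push the finite complex measure $J_0(\lambda|\theta)\,d\mu(\theta)$ forward to $\mathbb R/\mathbb Z$ by the map $\theta\mapsto z \bmod 1$. Since $J_l=e^{2\pi ilz}J_0$, Lemma 3 says that every Fourier coefficient of the image measure vanishes. So the image measure is zero. Its mass at $z_0=\kappa_0-\lambda/\nu_0$ is therefore zero, that is,

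$$\int_{E_\lambda}J_0(\lambda|\theta)\,d\mu(\theta)=0,\qquad E_\lambda=\Big\{\theta:\ \kappa-\kappa_0-\lambda\Big(\frac1\nu-\frac1{\nu_0}\Big)\in\mathbb Z\Big\}. \tag{22}$$

We have $E_\lambda\cap\{\nu=\nu_0\}=\Lambda$. A point with $\nu\ne\nu_0$ belongs to $E_\lambda$ for only countably many $\lambda$. By Tonelli's theorem, $|\mu|(E_\lambda\setminus\Lambda)=0$ for almost every $\lambda>0$. For such $\lambda$, the set $E_\lambda$ in (22) may be replaced by $\Lambda$.

If also $z_0\notin\mathbb Z$, then on $\Lambda$ the reflection formula gives

$$\frac{e^{i\pi z}}{\Gamma(1-z)}=\frac{e^{i\pi z_0}\sin(\pi z_0)}{\pi}\,\Gamma(z),$$

and the factor in front of $\Gamma(z)$ is nonzero and independent of $\theta$. Let $\mu_n$ be the restriction of $\mu$ to the rung of shape $\kappa_0+n$, viewed as a measure in $a=\log\sigma$. It is supported in $|a|\le B/\nu_0$. We obtain

$$\sum_{n=0}^N\frac{\Gamma(\kappa_0+n-\lambda/\nu_0)}{\Gamma(\kappa_0+n)}\int e^{-\lambda a}\,d\mu_n(a)=0 \tag{23}$$

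for almost every $\lambda>0$. The left side is meromorphic on $\mathbb C$, so it vanishes identically. By (2), its value at $\lambda=-i\xi$, $\xi\in\mathbb R$, is the Fourier transform of $F_{\mu|_\Lambda}$. Hence $\mu|_\Lambda$ is null.

Dividing (23) at $\lambda=-i\xi$ by $\Gamma(\kappa_0+i\xi/\nu_0)$ gives

$$\sum_{n=0}^NP_n(\xi)\,\widehat\mu_n(\xi)=0,\qquad\widehat\mu_n(\xi)=\int e^{i\xi a}\,d\mu_n(a),$$

where $P_n$ is a nonzero polynomial of exact degree $n$. If $N=0$, this forces $\mu_0=0$, a contradiction. So $N\ge1$. Each $\widehat\mu_n$ is bounded, and therefore $\widehat\mu_N(\xi)=O(1/|\xi|)$ as $|\xi|\to\infty$. Thus $\widehat\mu_N\in L^2(\mathbb R)$, and $\mu_N$ has a density by Plancherel's theorem. ■

## IV. ARBITRARY MIXING MEASURES ON A BOX

Theorem 1 compares two discrete mixing measures. When the number of fitted components is not limited, estimates may also converge to a continuous mixing measure, so uniqueness among all mixing measures matters too. Throughout this section,

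$$K=\mathcal N\times[\kappa_1,\kappa_2]\times[\sigma_1,\sigma_2],$$

where $\mathcal N\subset\mathbb R\setminus\{0\}$ is compact and nonempty, $0<\kappa_1\le\kappa_2$, and $0<\sigma_1<\sigma_2$.

### A. Identification of the Atoms

**Theorem 3:** The following statements are equivalent.

1) $\kappa_2-\kappa_1<1$.
2) Any two probability measures $G,G'$ on $K$ with $p_G=p_{G'}$ have the same atoms, with the same weights.
3) If $G,G'$ are probability measures on $K$, $G$ is discrete and $p_G=p_{G'}$, then $G'=G$.

Suppose that they hold, and let $G_n,G$ be probability measures on $K$ with $G$ discrete. If $p_{G_n}\to p_G$ in $L^1$, then $G_n\to G$ weakly.

*Proof:* Under 1), the box meets at most one rung of each ladder. By Theorem 2, $G-G'$ has zero restriction to every ladder, which gives 2). If 2) holds and $G$ is discrete, the atoms of $G$ carry the full mass of $G'$, which gives 3).

If 1) fails, fix $\nu\in\mathcal N$. Apply (5) with $\kappa=\kappa_1$ and with $b<b'$ the two numbers $\sigma_1^{-\nu},\sigma_2^{-\nu}$. This represents a single GΓD by a different probability measure on $K$, so 3) fails.

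For the last assertion, let $G'$ be a weak limit point of $(G_n)$. Since $\theta\mapsto p(x|\theta)$ is continuous on $K$, we have $p_{G_n}\to p_{G'}$ pointwise along a subsequence. Hence $p_{G'}=p_G$, and $G'=G$ by 3). The probability measures on $K$ form a weakly compact set, so $G_n\to G$. ■

### B. Null Space of the Mixing Operator

We now use the coordinates $\omega=1/\nu$, $\kappa$ and $a=\log\sigma$ on $\Theta$. The "if" part of the next theorem is the mechanism of [10]. The "only if" part shows that there is no other source of non-identifiability when $\kappa_2-\kappa_1<1$. It is a counterpart of the Gaussian result in [11].

**Theorem 4:** Let $\kappa_2-\kappa_1<1$. A finite signed measure $\mu$ on $K$ is null if and only if

$$\frac{\mu}{\Gamma(\kappa)}=(\partial_\omega+\partial_a\partial_\kappa)\,\varphi \tag{24}$$

for a distribution $\varphi$ with compact support in $\Theta$. The "if" part holds for every finite signed measure with compact support in $\Theta$.

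*Proof:* Write $\mu'=\mu/\Gamma(\kappa)$. For $\operatorname{Re}s=0$, the function $U=e^{sa}\Gamma(\kappa+s\omega)$ is smooth on $\Theta$ and satisfies $\partial_\omega U=\partial_a\partial_\kappa U$. If (24) holds, then (2) gives

$$\int_0^\infty x^sp_\mu(x)\,dx=\int U\,d\mu'=\langle\varphi,\,(-\partial_\omega+\partial_a\partial_\kappa)U\rangle=0,$$

so $\mu$ is null.

Conversely, let $\mu$ be null. The reflection $(\omega,a)\mapsto(-\omega,-a)$ only changes the sign of the operator in (24). By Lemma 1, we may therefore assume that $\mathcal N\subset(0,\infty)$.

Let $\eta_\lambda$ be the image of $e^{-\lambda a}\mu'$ under $z=\kappa-\lambda\omega$. There is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, this measure is supported in a closed interval of length less than one. Lemma 3 and uniqueness of Fourier coefficients then show that the measure $e^{i\pi z}\Gamma(1-z)^{-1}\eta_\lambda$ is zero. Thus $\eta_\lambda$ is concentrated on the integers.

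For each $\theta$, the number $\kappa-\lambda\omega$ is an integer for only countably many $\lambda$. By Tonelli's theorem, $|\eta_\lambda|(\mathbb Z)=0$ for almost every $\lambda$. Hence $\eta_\lambda=0$ for almost every $\lambda\in(0,\lambda_0)$.

Consider the entire function

$$L(s,w,\xi)=\int e^{sa+w\kappa+\xi\omega}\,d\mu'.$$

For almost every $\lambda\in(0,\lambda_0)$ and every $w$, we have $L(-\lambda,w,-\lambda w)=\int e^{wz}d\eta_\lambda=0$. By analyticity, $L(s,w,sw)=0$ on $\mathbb C^2$. Therefore $L/(sw-\xi)$ is entire.

We now apply the division theorem [13, Theorem 7.3.2]. It states that, for a compactly supported distribution $f$ and a nonzero polynomial $P$, the equation $P(D)\varphi=f$ has a compactly supported solution exactly when $\widehat f/P$ is entire. The supports of $\varphi$ and $f$ then have the same convex hull. Under the transform defining $L$, the operator in (24) becomes multiplication by $sw-\xi$. So (24) has a solution supported in the convex hull of the support of $\mu'$, which is a compact subset of $\{\omega>0,\ \kappa>0\}$. ■

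## V. COUNTEREXAMPLES AND DISCUSSIONS

### A. Discreteness

**Proposition 1:** Every nonempty open subset of $\Theta$ carries two different compactly supported probability measures with the same mixture density.

*Proof:* Take a nonzero real smooth function $\varphi$ with compact support in the given set, and define $\mu$ by (24). Taking Fourier transforms shows that $\mu\neq0$. By Theorem 4, $\mu$ is null, so its total mass is zero. Its positive and negative parts, normalized, are the required measures. ■

### B. The Bound on the Shape

The next two constructions repeatedly discretize a continuous identity and pass the error to the following stage. They are in the spirit of Wolff's null series of simple fractions [14]. The first shows that the bound on $\kappa$ cannot be replaced by any tail condition.

**Proposition 2:** Let $\nu\ne0$, $\kappa>0$ and $0<b_0<b_1$, and let $\varepsilon_0,\varepsilon_1,\ldots$ be positive numbers. Then the distribution $g(\cdot|\kappa,b_0)$ is also a countable GΓMM whose components have power $\nu$, rates in $(b_0,b_1]$ and shapes in $\{\kappa,\kappa+1,\dots\}$. Moreover, the mixture can be chosen so that, for every $n\ge0$, the components with shape greater than $\kappa+n$ have total weight at most $\varepsilon_n$.

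*Proof:* We may assume that $\varepsilon_n\to0$. Put $\gamma_0=\delta_{b_0}$. Suppose that $\gamma_n$ is a positive measure on $[b_0,b_1]$ of mass at most one, placed at shape $\kappa+n$. Choose a finite grid in $(b_0,b_1]$ containing $b_1$, and let $b'$ be the smallest grid point with $b'\ge b$. If the grid is fine enough, then $1-(b/b')^{\kappa+n}\le\varepsilon_n$ for all $b\in[b_0,b_1]$.

Integrate (5), with shape $\kappa+n$, against $\gamma_n$. This writes the mixture of $\gamma_n$ as the sum of two mixtures. The first comes from a positive measure $d_n$ on the grid, at shape $\kappa+n$. The second comes from a positive measure $\gamma_{n+1}$ on $[b_0,b_1]$, at shape $\kappa+n+1$, of mass at most $\min(1,\varepsilon_n)$.

Since $\|\gamma_n\|\to0$, the sum $\sum_nd_n$ is a discrete probability measure with mixture $g(\cdot|\kappa,b_0)$. Its mass at shapes greater than $\kappa+n$ equals $\|\gamma_{n+1}\|\le\varepsilon_n$. ■

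### C. The Bound Involving the Scale

**Proposition 3:** Let $\nu\ne0$ and $\kappa,\delta,b_0>0$. There are two countable GΓMMs with different mixing measures and the same distribution, all of whose components have power $\nu$, shape in $[\kappa,\kappa+\delta]$ and rate in $[b_0,\infty)$.

*Proof:* Choose $\kappa=k_0<k_1<\dots<\kappa+\delta$. Let $V_n$ have the $\mathrm{Beta}(k_n,k_{n+1}-k_n)$ law, and let $h_n$ be the density of $-\log V_n$. A Gamma variable of shape $k_n$ has the law of $V_n$ times an independent Gamma variable of shape $k_{n+1}$ with the same rate. Hence a measure $\gamma$ in the variable $\log b$, placed at shape $k_n$, has the same mixture as $\gamma*h_n$ placed at shape $k_{n+1}$.

Put $\gamma_1=\delta_{\log b_0}*h_0$. Given a finite signed measure $\gamma_n$ on $[\log b_0,\infty)$, let $d_n$ be its image under rounding up to a uniform grid, and put

$$\gamma_{n+1}=(\gamma_n-d_n)*h_n.$$

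Translation is continuous in $L^1$, so a fine enough grid gives $\|\gamma_{n+1}\|\le2^{-n}$. Also $\|d_n\|\le\|\gamma_n\|$, so $\sum_n\|d_n\|<\infty$.

Place $d_n$ and $\gamma_n$ at shape $k_n$. By induction, $g(\cdot|\kappa,b_0)$ is the mixture of $d_1+\dots+d_n+\gamma_{n+1}$. Letting $n\to\infty$, we see that the discrete measure $\delta_{(\kappa,b_0)}-\sum_{n\ge1}d_n$ has zero mixture in $L^1$, and hence zero total mass. It is nonzero because $k_n\ne\kappa$ for $n\ge1$. Its positive and negative parts, normalized, give the two mixtures. ■

Proposition 3 shows that the lower bound on $\nu\log\sigma$ in (6) cannot be omitted. We have not determined whether the upper bound on $\nu\log\sigma$, or the bound on $|\nu|$, can be omitted. Also, Theorem 1 is a uniqueness statement and gives no rate of estimation. Indeed, by Proposition 1 and [10, Proposition 3], no estimator is uniformly consistent in Wasserstein distance over all discrete mixing measures on a compact box with nonempty interior.

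## VI. CONCLUSION

We have extended the identifiability of the GΓMM from finite mixtures to all countable mixtures with bounded $\nu$, $\kappa$ and $\nu\log\sigma$. No separation of the components and no decay of the weights is required. The reason is that, under these bounds, each ladder of a null measure cancels by itself, and such a cancellation always involves a continuous part. On a compact box whose shape interval is shorter than one, the same analysis identifies the atoms of every mixing measure and gives the whole null space. It remains open whether the bound on the power and the upper bound on $\sigma^\nu$ are needed.
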